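# Limit theory for kernel regression with nonlinear spatial disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya–Watson estimate is studied for a triangular array of spatial observations. Apart from a scale factor, the disturbances are independent of the regressors, but they need not be linear, Gaussian-subordinated or mixing. Their squares are assumed uniformly integrable, and their martingale projections must overlap negligibly on average. Every square-integrable stationary function of an iid lattice field qualifies. The regressors are restricted through joint densities of at most four observations, which must be locally smooth and satisfy two pairwise dependence conditions. For undersmoothing bandwidths, the estimate is then asymptotically normal conditionally on the disturbances, with a centring given by a weighted mean of them. Under a law of large numbers for the squared disturbances, the unconditional limit combines the law of this mean, normal or not, with an independent normal term. A further theorem, under different conditions, contains the central limit theorem of Robinson (2011) for linear disturbances. Counterexamples show that smooth densities of three observations are not enough, and that the projection condition cannot be replaced by absence of correlation.

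*JEL Classifications:* C13; C14; C21

*Keywords:* Nonparametric regression; Spatial data; Long range dependence; Nonlinear random field; Conditional central limit theorem.

# 1 Introduction

Regression disturbances are not observed, so assumptions about how they depend on one another across space are hard to defend. Censoring, spatially clustered volatility and nonlinear interaction between neighbours all destroy a linear structure, while long range dependence is excluded by the usual mixing rates. It is therefore useful to know how little needs to be assumed of the disturbances when the regressors may be strongly dependent as well.

Robinson (2011) treated the Nadaraya–Watson estimate for general triangular arrays. His disturbances are linear in independent innovations, and his regressors are described by joint densities of up to four observations. His main result, Theorem 4, gives normal limits in three regimes, according to whether the average covariance of the disturbances is smaller than, comparable with or larger than the variance of the estimate under independence. He pointed out that linearity is important to this result, that the limit in the third regime is often singular, and that variance estimation in the last two regimes is difficult.

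Other work on random fields, such as Hallin, Lu and Tran (2004), Jenish (2012), El Machkouri, Fan and Reding (2020) and Kurisu (2022), allows nonlinearity but requires weak dependence. For long memory time series with iid regressors, Csörgő and Mielniczuk (1999, 2000) discovered the three regimes, including a convolution limit in the middle one. Their disturbances are functions of Gaussian or linear processes. Mielniczuk and Wu (2004) allowed linear regressors. Kulik and Lorek (2011) obtained the standard limit for general causal disturbances with iid regressors, and for linear disturbances with long memory Gaussian regressors. In linear regression, Ding, Lei, Zhang and Zhou (2026) show that it is enough to restrict dependence in either the disturbances or the regressor.

The present paper removes linearity from Robinson's setting. In its place we assume that the martingale projections of different disturbances overlap negligibly on average. For stationary functions of an iid field this is automatic, however strong the dependence. Given local smoothness of densities of up to four regressors, two pairwise dependence conditions and undersmoothing, we prove a central limit theorem conditional on all the disturbances. It yields limit laws in each of the three regimes. In the homoscedastic, identically distributed case, and under a further rate condition, it also yields feasible inference on differences of the regression function. We know of no earlier result of this kind in which both fields may be strongly dependent and neither has a linear or Gaussian structure.

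Normality cannot come from the regressors alone, since fourfold independence does not imply a central limit theorem (see Bradley and Pruss, 2009). Nor does it come from the disturbances alone, whose mean may be far from normal. We split the kernel into an oscillating part and a smoother part. Four-dimensional densities control the quadratic variation of the oscillating part along a martingale supplied by the disturbances, and covariances control the smoother part. The phenomenon is related to the normality of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984; Bobkov, Chistyakov and Götze, 2020). We borrow the two-copy device of Hoeffding (1952), used in that context by Dümbgen and Zerial (2011), and the product method of McLeish (1974). Martingale projections as measures of dependence are due to Hannan (1973); see also Wu (2005).

Sections 2 and 3 describe the model and the estimate. Section 4 contains the main results. Section 5 covers some designs that they omit, with a theorem that includes Robinson's. Section 6 gives two counterexamples and Section 7 discusses the conditions. Lemmas are collected in two appendices. Labels prefixed by R refer to the working paper version of Robinson (2011).

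# 2 Nonparametric regression with nonlinear spatial disturbances

We observe scalars $Y_i$ and $d\times1$ vectors $X_i$ satisfying

$$Y_i=g(X_i)+\sigma_i(X_i)V_i,\qquad 1\le i\le n, \tag{2.1}$$

where $\sigma_i\ge0$. Everything except $g$ may depend on $n$. The array $V=(V_1,\dots,V_n)$ is independent of $X=(X_1,\dots,X_n)$, and

$$EV_i=0,\qquad EV_i^2=1,\qquad \gamma_{ij}=EV_iV_j,\qquad \bar V=n^{-1}\sum_iV_i .$$

For each $n$ choose a filtration $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_0$ trivial, such that $V$ is measurable with respect to its limit $\mathcal F_\infty$. Only the joint law of $X$ and $V$ matters, so we may take $\mathcal F_\infty$ independent of $X$. The filtration need not be related to any ordering of the observations. Write

$$D_{ik}=E(V_i\mid\mathcal F_k)-E(V_i\mid\mathcal F_{k-1}),\qquad \alpha_{ik}=(ED_{ik}^2)^{1/2}. \tag{2.2}$$

Then $V_i=\sum_{k\ge1}D_{ik}$ and $\sum_k\alpha_{ik}^2=1$. Our measure of dependence is

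$$\tau=\frac1{n^2}\sum_{i,j}\delta_{ij},\qquad \delta_{ij}=\sum_k\alpha_{ik}\alpha_{jk}. \tag{2.3}$$

Note that $|\gamma_{ij}|\le\delta_{ij}\le1$, so $\operatorname{Var}(\bar V)\le\tau\le1$.

Every $V$ has a representation (2.2). The restriction will be that $\tau\to0$, at no particular rate. For the linear process $V_i=\sum_ka_{ik}\varepsilon_k$, with independent standardized $\varepsilon_k$ and $\mathcal F_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$, we have $\alpha_{ik}=|a_{ik}|$. In that case $\tau\to0$ follows from R-A10 and R-B11.

A basic nonlinear example is

$$V_i=F(\varepsilon_{z_i+z},\ z\in\mathbb Z^{d'}), \tag{2.4}$$

where the $\varepsilon_z$ are iid and $z_1,\dots,z_n$ are any distinct lattice sites. Lemma 8 shows that $\tau\to0$ for every fixed measurable $F$ that gives $V_i$ zero mean and unit variance.

# 3 Kernel regression estimate

For a kernel $K$ and bandwidth $h$, let

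$$\hat f(x)=\frac1{nh^d}\sum_iK\Big(\frac{x-X_i}h\Big),\qquad \hat g(x)=\frac1{nh^d\hat f(x)}\sum_iY_iK\Big(\frac{x-X_i}h\Big), \tag{3.1}$$

with $\hat g(x)=0$ if $\hat f(x)=0$. Put $s=(nh^d)^{-1}$ and $\kappa=\int K^2$.

Fix distinct points $x_1,\dots,x_p$, and let $G$ and $\hat G$ be the vectors with elements $g(x_\ell)$ and $\hat g(x_\ell)$. Let $\mathcal U_1,\dots,\mathcal U_p$ be disjoint closed balls of fixed positive radius centred at these points, and let $\mathcal U$ be their union. Define

$$K_\ell(u)=h^{-d}K\Big(\frac{x_\ell-u}h\Big)1(u\in\mathcal U_\ell),\qquad W_i=\sigma_i(X_i)\{K_1(X_i),\dots,K_p(X_i)\}',$$

$$r=\frac1n\sum_iW_iV_i,\qquad m=E(r\mid V)=\frac1n\sum_iE(W_i)V_i. \tag{3.2}$$

Thus $r$ is the stochastic part of the numerator of $\hat G-G$, and $m$ is a mean of the disturbances with nonrandom weights.

For distinct indices, $f_{i_1\dots i_q}$ denotes the density of $X_{i_1},\dots,X_{i_q}$. Put $\bar f=n^{-1}\sum_if_i$, $\mu_i=\sigma_i^2f_i$, and

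$$\hat\Phi=\operatorname{diag}\{\hat f(x_\ell)\},\qquad \Phi_n=\operatorname{diag}\{\bar f(x_\ell)\},\qquad \hat\Lambda=\operatorname{diag}\Big\{\frac1n\sum_i\mu_i(x_\ell)V_i^2\Big\}.$$

Dependence between pairs of regressors is measured by

$$\rho_{ij}=\sup_{u,u'\in\mathcal U}|f_{ij}(u,u')-f_i(u)f_j(u')|,\qquad \bar\rho=\frac1{n^2}\sum_{i\ne j}\rho_{ij},$$

$$\zeta=\sup_{u,u'\in\mathcal U}\Big|\frac1{n^2}\sum_{i\ne j}\gamma_{ij}\sigma_i(u)\sigma_j(u')\{f_{ij}(u,u')-f_i(u)f_j(u')\}\Big|. \tag{3.3}$$

Since $\zeta$ involves products of the two kinds of dependence, it can be small when both fields have long memory. It vanishes if the $V_i$ are uncorrelated or the $X_i$ are pairwise independent.

Throughout, $C$ is a generic constant. Bounds and uniform integrability are uniform over all indices and all large $n$, and all results hold equally along subsequences. We write $A_n\approx_dB_n$ if both sequences are tight and the difference of their characteristic functions tends to zero pointwise. The two sequences then have the same limit law along any subsequence on which either converges.

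# 4 Limit distribution of kernel regression estimate

The first three conditions are implied by those of Robinson's theorem.

**Assumption A1:** *$K$ is bounded, $\int K=1$, and $K(u)=O(\|u\|^{-\xi})$ as $\|u\|\to\infty$ for some $\xi>d+1$. Also $h+s\to0$.*

**Assumption A2:** *On $\mathcal U$, $g$ is Lipschitz of degree $\theta\in(0,1]$, and the $f_i$ and $\sigma_i$ are bounded. For each $\ell$, $\liminf\bar f(x_\ell)>0$ and*

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\max_i\sup_{\|u-x_\ell\|\le\epsilon}\{|f_i(u)-f_i(x_\ell)|+|\sigma_i(u)-\sigma_i(x_\ell)|\}=0 .$$

*Also $n^{-1}\sum_iE\{|g(X_i)|+\sigma_i(X_i)\}=O(1)$.*

**Assumption A3:** *The $f_{ij}$ are bounded on $\mathcal U^2$, and $\bar\rho\to0$.*

The next condition replaces linearity.

**Assumption A4:** *The $V_i^2$ are uniformly integrable, and $\tau\to0$.*

The last is a smoothness condition, and involves no asymptotic independence. Define

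$$\nu_{i_1\dots i_q}(u_1,\dots,u_q)=f_{i_1\dots i_q}(u_1,\dots,u_q)\prod_{a=1}^q\sigma_{i_a}(u_a).$$

For $u\in\mathcal U_\ell$ put $\bar u=x_\ell$. Let $\nabla_a$ be the operator that subtracts from a function its value with $u_a$ replaced by $\bar u_a$.

**Assumption A5:** *Either* (a) *$\tau=o(s)$, or* (b) *there are sequences $H>0$ and $\omega\ge0$ such that*

$$H+h/H\to0,\qquad \omega^2\tau=o(s), \tag{4.1}$$

*and, for $q\le4$, distinct $i_1,\dots,i_q$, and all $J\subset\{1,\dots,q\}$,*

$$\Big|\Big(\prod_{a\in J}\nabla_a\Big)\nu_{i_1\dots i_q}(u_1,\dots,u_q)\Big|\le C\omega^{|J|}\quad\text{whenever }\max_a\|u_a-\bar u_a\|\le H. \tag{4.2}$$

For empty $J$, (4.2) means boundedness. There are two simple sufficient conditions for (b). The first is that $\tau=O(s)$ and the $\nu$'s are bounded and uniformly equicontinuous. Then take $H=h^{1/2}$, and let $\omega$ be the fourth root of their modulus of continuity at $H$.

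The second places no restriction on $\tau$. Suppose the $\sigma_i$ are uniformly Lipschitz on $\mathcal U$, and the densities of order up to four have bounded partial derivatives of order up to four on the powers of $\mathcal U$. The product rule for differences gives (4.2) with $\omega=H$. If $h^{2\theta}=o(s)$, as Theorem 1 requires in any case, then $H=(h^2s)^{1/4}$ satisfies (4.1).

**Theorem 1:** *Let Assumptions A1–A5 hold, and let $\zeta+h^{2\theta}=o(s)$. Then for every $c\in\mathbb R^p$,*

$$E\Big[\exp\big(\mathrm i\,s^{-1/2}c'\{\hat\Phi(\hat G-G)-m\}\big)\,\Big|\,V\Big]-\exp\big(-\tfrac12\kappa\,c'\hat\Lambda c\big)\to_p0. \tag{4.3}$$

No restriction is placed on the size or distribution of $m$, and $\hat\Lambda$ need not converge.

**Proof:** By Lemmas 2 and 4,

$$s^{-1/2}c'\{\hat\Phi(\hat G-G)-m\}=S+o_p(1),\qquad S=n^{-1/2}\sum_iy_iV_i,$$

where $y_i$ is the function of $X_i$ constructed in Lemma 4. Let $X^*$ be a copy of $X$, independent of $X$ and $\mathcal F_\infty$, and mark quantities computed from it with an asterisk. Put

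$$Z_k=n^{-1/2}\sum_iy_iD_{ik},\qquad v_k=n^{-1}\sum_iE(y_i^2)D_{ik}^2,\qquad v=\sum_kv_k. \tag{4.4}$$

Then $S=\sum_kZ_k$, and both $Z_k$ and $Z_k^*$ are martingale differences with respect to $\sigma(X,X^*)\vee\mathcal F_k$. By (A.2) and Lemma 5(c), $Ev\le C$ and

$$v=\kappa c'\hat\Lambda c+o_p(1). \tag{4.5}$$

Fix $B>0$ and define

$$\mathcal K=\{k:v_1+\dots+v_{k-1}\le B\},\qquad \tilde S=\sum_{k\in\mathcal K}Z_k,\qquad \tilde v=\min(v,B).$$

The event $\{k\in\mathcal K\}$ belongs to $\mathcal F_{k-1}$, and $|\sum_{k\in\mathcal K}v_k-\tilde v|\le\max_kv_k$. Lemma 6 therefore gives

$$\sum_{k\in\mathcal K}Z_k^2-\tilde v\to_p0,\qquad \sum_{k\in\mathcal K}(Z_k-Z_k^*)^2-2\tilde v\to_p0,$$

and supplies the other conditions of Lemma 7 for both martingales. Hence

$$E\exp(\mathrm i\tilde S+\tilde v/2)\to1,\qquad E\exp\{\mathrm i(\tilde S-\tilde S^*)+\tilde v\}\to1. \tag{4.6}$$

Let $R=e^{\tilde v/2}E(e^{\mathrm i\tilde S}\mid\mathcal F_\infty)$. Given $\mathcal F_\infty$, the variables $\tilde S$ and $\tilde S^*$ are independent and identically distributed. So (4.6) states that $ER\to1$ and $E|R|^2\to1$, whence $E|R-1|^2\to0$.

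On the event $\{v\le B\}$, which belongs to $\mathcal F_\infty$, we have $\tilde S=S$ and $\tilde v=v$. Its complement has probability at most $C/B$. Letting $B\to\infty$ gives

$$E(e^{\mathrm iS}\mid\mathcal F_\infty)-e^{-v/2}\to_p0.$$

This conditional expectation is a function of $V$, so (4.5) completes the proof. $\square$

We turn to unconditional limits. Put $w=s+E\|m\|^2$, and let $N=(N_1,\dots,N_p)'$ be a standard normal vector independent of $V$.

**Theorem 2:** *Let Assumptions A1–A3 hold, with $\zeta+h^{2\theta}=o(w)$ and $\Phi_n\to\Phi$. In parts (i) and (ii), let A4 and A5 hold also, and let $\hat\Lambda\to_p\Lambda$ for a nonrandom $\Lambda$.*

(i) *If $E\|m\|^2=o(s)$, then*

$$s^{-1/2}(\hat G-G)\to_d\mathcal N(0,\kappa\Phi^{-1}\Lambda\Phi^{-1}).$$

(ii) *If $E\|m\|^2=O(s)$, then*

$$s^{-1/2}(\hat G-G)\approx_d\Phi^{-1}\{s^{-1/2}m+(\kappa\Lambda)^{1/2}N\}. \tag{4.7}$$

*In particular, $s^{-1/2}(\hat G-G)$ converges in distribution if and only if $s^{-1/2}m$ does. The first limit is normal if and only if the second is, degenerate normal laws being allowed.*

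(iii) *If $s=o(w)$, then*

$$\hat G-G=\Phi^{-1}m+o_p(w^{1/2}).$$

**Proof:** By Lemmas 2 and 3, $\hat\Phi\to_p\Phi$ and

$$\hat\Phi(\hat G-G)=m+O_p\{(s+\zeta)^{1/2}+h^\theta\}.$$

This proves (iii), and tightness in (ii).

For (ii), multiply (4.3) by $\exp(\mathrm is^{-1/2}c'm)$ and take expectations. The characteristic function of $s^{-1/2}\hat\Phi(\hat G-G)$ is then

$$e^{-\kappa c'\Lambda c/2}\,E\exp(\mathrm is^{-1/2}c'm)+o(1).$$

This gives (4.7). The first factor never vanishes, which gives the equivalence of convergence. The equivalence of normality is Cramér's decomposition theorem, applied to linear combinations. Part (i) is a special case of (ii). $\square$

Part (iii) uses only the first two moments of the disturbances and bivariate densities of the regressors. Under A5(a), parts (i) and (ii) also use only bivariate densities.

For stationary fields the three parts combine into one statement. It needs no rate of decay for the dependence in either field.

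**Corollary 1:** *Let $V_i$ be given by (2.4), and let the $X_i$ be the values at the same sites of a stationary field with marginal density $f$. Let A1 and A2 hold, with $\sigma_i=\sigma$ positive and Lipschitz on $\mathcal U$. Put $w_0=s+\operatorname{Var}(\bar V)$, and suppose that:*

(a) *the densities of order up to four, and their partial derivatives of order up to four, are bounded on the powers of $\mathcal U$;*

(b) *$\rho_{ij}\to0$ as $\|z_i-z_j\|\to\infty$;*

(c) *$n^{-2}\sum_{i,j}|\gamma_{ij}|=O(w_0)$ and $h^{2\theta}=o(w_0)$.*

*Then*

$$w_0^{-1/2}(\hat G-G)\approx_d w_0^{-1/2}\Big(\sigma(x_\ell)\big[\bar V+\{\kappa s/f(x_\ell)\}^{1/2}N_\ell\big]\Big)_{\ell\le p}. \tag{4.8}$$

The first part of (c) holds if the covariances are absolutely summable, or nonnegative at all large lags.

**Proof:** Here $m=\bar V\,EW_1$, and the elements of $EW_1$ tend to $\sigma(x_\ell)f(x_\ell)$. So $w$ and $w_0$ have the same order. Each site has boundedly many others within a given distance, so (a) and (b) give A3. For the same reason, for any $\epsilon>0$,

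$$\zeta\le C_\epsilon n^{-1}+C\epsilon\, n^{-2}\sum_{i,j}|\gamma_{ij}|.$$

Hence $\zeta=o(w)$. Lemma 8 gives A4 and $n^{-1}\sum_iV_i^2\to_p1$.

It suffices to consider subsequences along which either $w=O(s)$ or $s=o(w)$. In the first case $h^{2\theta}=o(s)$, so A5 holds by the remark following it, and Theorem 2(ii) applies. In the second case Theorem 2(iii) applies. $\square$

When $s=o(w_0)$, the limit in (4.8) is concentrated on a line. Theorem 1 can recover the remaining directions. Define

$$\hat\sigma^2_\ell=\sum_iK_\ell(X_i)\{Y_i-\hat g(x_\ell)\}^2\Big/\sum_iK_\ell(X_i).$$

**Corollary 2:** *Let the conditions of Theorem 1 hold, with $p\ge2$, $f_i=f$, and every $\sigma_i$ equal to a constant $\sigma>0$. Let $K$ be nonnegative with compact support. Suppose that $n^{-1}\sum_iV_i^2\to_p1$ and $\bar\rho\operatorname{Var}(\bar V)=o(s)$. Then, with $\mathbf 1$ a vector of ones,*

$$s^{-1/2}(\hat G-G-\sigma\bar V\mathbf 1)\to_d\mathcal N\big(0,\kappa\sigma^2\operatorname{diag}\{1/f(x_\ell)\}\big), \tag{4.9}$$

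$$\frac{\hat g(x_1)-\hat g(x_2)-\{g(x_1)-g(x_2)\}}{\big[\kappa s\{\hat\sigma_1^2/\hat f(x_1)+\hat\sigma_2^2/\hat f(x_2)\}\big]^{1/2}}\to_d\mathcal N(0,1). \tag{4.10}$$

**Proof:** For large $n$, the $\ell$th element of $m-\sigma\bar V\hat\Phi\mathbf 1$ is $\sigma\bar V\{E\hat f(x_\ell)-\hat f(x_\ell)\}$. By Lemma 1 this is

$$O_p\big[\{\operatorname{Var}(\bar V)(s+\bar\rho)\}^{1/2}\big]=o_p(s^{1/2}).$$

So (4.9) follows from Theorem 1, and $\hat G$ is consistent. Uniformly over those $i$ with $K_\ell(X_i)\ne0$, we then have $Y_i-\hat g(x_\ell)=\sigma V_i+o_p(1)$. Lemma 1 with $b_i=V_i^2$ gives $\hat\sigma_\ell^2\to_p\sigma^2$, and (4.10) follows. $\square$

# 5 Asymptotic normality of kernel regression estimate

The condition $\zeta=o(w)$ can fail when regressors and disturbances share large clusters. Robinson's theorem covers some such designs, and does not require (4.2). So that none of its cases is lost, we extend his argument to nonlinear disturbances. Put

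$$\bar w=s+\tau,\qquad L_k=\sum_i\alpha_{ik},\qquad P_{ij}=\sum_kE(D_{ik}D_{jk}\mid\mathcal F_{k-1}),\qquad \Omega=E(rr').$$

Let $\rho_{iji'j'}$ be the supremum over $\mathcal U^4$ of $|f_{iji'j'}-f_{ij}f_{i'j'}|$.

**Assumption B1:** *The $D_{ik}^2/\alpha_{ik}^2$ with $\alpha_{ik}>0$ are uniformly integrable, $\tau\to0$, and $\max_kL_k^2=o(n^2\bar w)$.*

**Assumption B2:** *$\sum_{i\ne j}E|P_{ij}-\gamma_{ij}|=o(n^2\bar w)$, and $n^{-1}\sum_i\mu_i(x_\ell)(P_{ii}-1)\to_p0$ for each $\ell$.*

**Assumption B3:** *The densities of orders three and four are bounded on the powers of $\mathcal U$, and, summing over distinct indices,*

$$\sum|\gamma_{ij}\gamma_{i'j'}|\rho_{iji'j'}=o(n^4\bar w^2).$$

**Theorem 3:** *Let Assumptions A1–A3 and B1–B3 hold, and let $h^{2\theta}=o(\bar w)$. Then*

$$\bar w^{-1/2}(\hat G-G)\approx_d\mathcal N\big(0,\bar w^{-1}\Phi_n^{-1}\Omega\Phi_n^{-1}\big).$$

**Proof:** Fix $c$, and put

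$$U_i=c'W_i,\qquad Z_k=\bar w^{-1/2}n^{-1}\sum_iU_iD_{ik}.$$

The $Z_k$ are martingale differences with respect to $\mathcal G_k=\sigma(X)\vee\mathcal F_k$, and their sum is $\bar w^{-1/2}c'r$. By (B.1), $c'\Omega c/\bar w$ is bounded, so we may pass to a subsequence on which it tends to some $a$. Lemmas 9 and 10 show that

$$\sum_kE(Z_k^2\mid\mathcal G_{k-1})\to_pa,\qquad \sum_kE\{Z_k^21(|Z_k|>\epsilon)\mid\mathcal G_{k-1}\}\to_p0\quad(\epsilon>0).$$

These two conditions imply $\sum_kZ_k\to_d\mathcal N(0,a)$ (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance). The infinite sum may first be truncated with negligible mean square error. Now apply Lemma 2. $\square$

To recover Robinson's Theorem 4, let $V_i$ be linear and put $t=n^{-2}|\sum_{i\ne j}\gamma_{ij}|$. Then $P_{ij}=\gamma_{ij}$, so B2 is trivial. Condition R-B11, read with a modulus in its denominator as in $t$, gives $t\le\tau\le n^{-1}+Ct$. Thus $\bar w$ has the same order as his normalization, and R-A10 gives $\tau\to0$. The rest of B1 follows from (R5.9) and (R5.12), while B3 follows from R-B7 and (R5.23).

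Under R-B8, the $(\ell,\ell')$th element of $\Omega$ is

$$1(\ell=\ell')\,\frac{\kappa s}n\sum_i\mu_i(x_\ell)+\frac1{n^2}\sum_{i\ne j}\gamma_{ij}\nu_{ij}(x_\ell,x_{\ell'})+o(\bar w).$$

With R-B12, this yields his three limits. Even in the linear case, therefore, (R5.11), (R5.13), (R5.22) and R-B13 are not needed.

# 6 Sharpness of the conditions

The first part of the next theorem shows that in A5(b) the order four cannot be lowered to three, nor $o(s)$ relaxed to $O(s)$. The second shows that no condition on the covariances $\gamma_{ij}$ that allows uncorrelated disturbances can replace $\tau\to0$.

**Theorem 4:** *Let $d=p=\theta=1$, $x_1=1/2$, $g=0$ and $\sigma_i=1$, and let $K$ be the indicator of $[-1/2,1/2]$. Along suitable sequences of sample sizes, there are arrays of each of the following kinds satisfying A1–A3, $\zeta=0$, $h^2=o(s)$ and $\hat\Lambda\to_p1$.*

(i) *The $V_i$ are Gaussian and linear, A4 holds, and $\tau=2s$. Any three $X_i$ are independent and uniform on $[0,1]$, and the densities of order four are bounded. Although $s^{-1/2}m$ is exactly $\mathcal N(0,2)$, the limit of $s^{-1/2}\hat g(x_1)$ is the equal mixture of $\mathcal N(0,3+e^{-2})$ and $\mathcal N(0,3-e^{-2})$.*

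(ii) *For any prescribed $q\ge4$, any $q$ of the $X_i$ are independent and uniform on $[0,1]$. The $V_i$ are bounded and uncorrelated. Yet $P\{|s^{-1/2}\hat g(x_1)|\le C\}\to1$ for some finite $C$.*

In (i), (4.2) holds with $\omega=0$ for orders up to three, and with $\omega=1$ for order four, but the limit $\mathcal N(0,3)$ of Theorem 2(ii) fails. In (ii), A5 holds with $\omega=0$, but the limit $\mathcal N(0,1)$ of Theorem 2(i) fails.

**Proof:** (i) Take $n=2b^2$ and $h=1/b$, so that $s=1/(2b)$. Divide the observations into $b$ blocks of size $2b$. On block $j$ let $V_i=\varepsilon_j$, where the $\varepsilon_j$ are iid standard normal. Then $\tau=1/b$, $m=\bar V$ and $\hat\Lambda\to_p1$.

Within a block, let $N'$ and $N''$ count the regressors from its first and second halves that lie within $h/2$ of $x_1$. Put

$$\chi(N')=1(N'\ge1)-1+(1-1/b)^b .$$

Under independent uniform regressors, $|\chi|\le1$, $E\chi(N')=0$ and $E\{\chi(N')N'\}=(1-1/b)^b$.

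Let $\vartheta=\pm1$ with equal probabilities. Given $\vartheta$, let the blocks of regressors be independent, each with density

$$1+\vartheta\chi(N')\chi(N'')\quad\text{on }[0,1]^{2b}.$$

Given $\vartheta$, coordinates taken from only one half of a block are independent and uniform. Any three coordinates meet both halves of at most one block. Their conditional density is thus one plus a multiple of $\vartheta$, and averages to one. Similarly, densities of order four are at most 4.

Given $X$, the variable $s^{-1/2}r$ is normal with mean zero and variance $(2b)^{-1}\sum_j(N_j'+N_j'')^2$. Given $\vartheta$, the summands are iid with bounded variance. Since $N'+N''$ is binomial with parameters $2b$ and $1/b$ under the uniform law,

$$E\{(N'+N'')^2\mid\vartheta\}=6+o(1)+2\vartheta(1-1/b)^{2b}.$$

So the conditional variance tends in probability to $3+\vartheta e^{-2}$. Finally, $\hat g(x_1)=r/\hat f(x_1)$ and $\hat f(x_1)\to_p1$.

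(ii) Take a prime $b>q$, $n=b^2$ and $h=1/b$, so that $s=1/b$. Index the observations by $z\in\mathbb F_b^2$. Let $\Pi$ be a uniformly random polynomial in two variables over $\mathbb F_b$ of total degree at most $q-1$. Put

$$X_z=\{\Pi(z)+u_z\}/b,$$

where $\Pi(z)$ is read in $\{0,\dots,b-1\}$ and the $u_z$ are iid uniform on $[0,1]$. Such polynomials interpolate arbitrary values at any $q$ points, so any $q$ of the $X_z$ are independent and uniform (cf. Joffe, 1974).

Independently, let $a$ be uniform on $\mathbb F_b^2$ and $\Theta$ uniform on $[0,2\pi]$, and set

$$V_z=\sqrt2\cos(2\pi a'z/b+\Theta).$$

These variables are standardized and uncorrelated, and $\hat\Lambda=1$ unless $a=0$. Almost surely,

$$s^{-1/2}r=b^{-1/2}\sum_{z:\,\Pi(z)=(b-1)/2}V_z .$$

Homogenizing $\Pi-(b-1)/2$ gives a uniformly random ternary form of degree $q-1$. The discriminant is a nonzero polynomial of bounded degree in the coefficients of this form. The associated projective curve is therefore smooth with probability $1-O(1/b)$.

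We use Weil's bound (Bombieri, 1966, Theorem 5). On a smooth, geometrically irreducible projective curve of genus $\mathfrak g$ over $\mathbb F_b$, let $\phi$ be a rational function with $1\le\deg\phi<b$. Then the sum of $\exp(2\pi\mathrm i\phi/b)$ over the $\mathbb F_b$-points other than poles has modulus at most $(2\mathfrak g-2+2\deg\phi)b^{1/2}$.

If our curve is smooth and $a\ne0$, the function $\phi(z)=a'z$ has degree between 1 and $q-1$ on it. The genus and the number of points at infinity are bounded in terms of $q$. Hence $|s^{-1/2}r|\le C$ with probability tending to one. Again $\hat f(x_1)\to_p1$. $\square$

# 7 Discussion

1. Assumption A4 does not require stationarity. Let $V_i$ be a function of independent $\varepsilon_1,\varepsilon_2,\dots$, and let $V_i^{(k)}$ result from replacing $\varepsilon_k$ by an independent copy. For the natural filtration, $D_{ik}=E(V_i-V_i^{(k)}\mid\mathcal F_k)$, so $\alpha_{ik}^2\le E(V_i-V_i^{(k)})^2$.

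   Consider the nonlinear spatial autoregression $U=\phi(AU+\varepsilon)$, where $\phi$ acts coordinatewise with Lipschitz constant one, as censoring does. Suppose the absolute row sums of $A$ are at most some $a<1$. Suppose also that the $\varepsilon_k$ have bounded moments of some order above two, and the $\operatorname{Var}(U_i)$ are bounded away from zero. Let $V_i$ be $U_i$ standardized. The $V_i$ then have bounded moments of the same order, and $\alpha_{ik}$ is at most a constant times the $(i,k)$th element of $(I_n-|A|)^{-1}$, where $|A|$ has elements $|A_{ik}|$. This inverse has bounded row sums. Thus A4 holds if its largest column sum is $o(n)$.

2. Conditions (a) and (b) of Corollary 1 hold for every nondegenerate scalar stationary Gaussian field that has a spectral density. Its correlations tend to zero, which gives (b). For (a), take any sequence of configurations of at most four sites. Along a subsequence, the covariance matrices converge to a block diagonal matrix whose blocks belong to fixed configurations. Each block is nonsingular, since a nonzero trigonometric polynomial vanishes only on a null set. The eigenvalues are therefore bounded away from zero. Arbitrarily strong long memory is allowed, and the spectral density may vanish on open sets.

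3. For independent $X_i$, Theorem 1 follows from the Lindeberg theorem by conditioning on $V$. Its point is that four-dimensional distributions suffice. For example, let $X_i$ be the fractional part of $\eta_0+\eta_1i+\eta_2i^2+\eta_3i^3$, with iid uniform coefficients. Any four $X_i$ are independent and uniform, because an integer Vandermonde matrix of full rank preserves Haar measure on the torus. The entire design is generated by four random numbers, yet it satisfies A3 and, with constant $\sigma_i$, A5, and it has $\zeta=0$. Theorem 4(ii) shows that, with designs of this general kind, some condition like A4 is needed.

4. That long memory matters less for the shape of $g$ than for its level is known in time series; see Kulik and Lorek (2011) and the references there. Corollary 2 gives a spatial version with nonlinear disturbances, and needs no estimate of the strength of dependence. To illustrate its conditions, take a time series with $|\gamma_{ij}|\le C|i-j|^{-\alpha}$ and $\rho_{ij}\le C|i-j|^{-\beta}$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. Both $\zeta$ and $\bar\rho\operatorname{Var}(\bar V)$ are $O(n^{-\alpha-\beta})$, so they are $o(s)$ if $h^dn^{1-\alpha-\beta}\to0$. This permits $h^dn^{1-\alpha}\to\infty$, when the level of $g$ may be estimated at a slower rate.

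5. Some limitations remain. Like Robinson, we retain undersmoothing and the multiplicative form (2.1); the time series papers of Csörgő and Mielniczuk, and of Mielniczuk and Wu, allow more general dependence of the disturbance on the regressor. The conditions of Theorems 1 and 2 do not include all of Robinson's cases, and it is Theorem 3 that contains his result. We reduce the limit law of $\hat G$ to that of $m$, but that law depends on the model for $V$. We do not give feasible intervals for the level of $g$ when $m$ is not negligible.

# Appendix A: Technical Lemmas for Section 4

**Lemma 1:** *Let A1–A3 hold. Let the functions $\phi_i$ vanish outside $\mathcal U$, with $|\phi_i|\le Ch^{-d}$ and $\int|\phi_i|\le C$. Then*

$$n^{-2}\sum_{i,j}|\operatorname{Cov}\{\phi_i(X_i),\phi_j(X_j)\}|\le C(s+\bar\rho).$$

*If the $b_i$ are uniformly integrable and jointly independent of $X$, then*

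$$n^{-1}\sum_ib_i\{\phi_i(X_i)-E\phi_i(X_i)\}\to_p0 .$$

**Proof:** The variances are at most $Ch^{-d}$, and the other covariances are at most $C\rho_{ij}$ in modulus. For the second claim, the terms with $|b_i|\le B$ contribute mean square at most $CB^2(s+\bar\rho)$. Since $E|\phi_i(X_i)|\le C$, the others contribute absolute mean at most $C\max_iE\{|b_i|1(|b_i|>B)\}$. Let $n\to\infty$ and then $B\to\infty$. $\square$

**Lemma 2:** *Under A1–A3, $\hat\Phi-\Phi_n\to_p0$ and $\hat\Phi(\hat G-G)=r+O_p(h^\theta)$.*

**Proof:** Outside $\mathcal U_\ell$ we have $h^{-d}|K\{(x_\ell-u)/h\}|\le Ch^{\xi-d}\le Ch^\theta$. Also $n^{-1}\sum_iE|Y_i-g(x_\ell)|\le C$. Replacing the kernel by $K_\ell$ therefore changes both $\hat f(x_\ell)$ and the numerator of $\hat g(x_\ell)-g(x_\ell)$ by $O_p(h^\theta)$.

By A2, $\int K_\ell\bar f-\bar f(x_\ell)\to0$, so Lemma 1 gives the first claim. The second follows from

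$$E|K_\ell(X_i)\{g(X_i)-g(x_\ell)\}|\le Ch^\theta\int|K(u)|\,\|u\|^\theta du\le Ch^\theta .\qquad\square$$

**Lemma 3:** *Let A1–A3 hold, let $\psi$ be bounded and vanish outside $\mathcal U$, and put $\psi_i=\sigma_i(X_i)\psi(X_i)$. Then*

$$E\Big\{\frac1n\sum_i(\psi_i-E\psi_i)V_i\Big\}^2\le\frac Cn\int\psi^2+\zeta\Big(\int|\psi|\Big)^2. \tag{A.1}$$

*In particular, $E\|r-m\|^2=O(s+\zeta)$.*

**Proof:** The left side is $n^{-2}\sum_{i,j}\gamma_{ij}\operatorname{Cov}(\psi_i,\psi_j)$. The diagonal gives the first term. The rest is the integral of $\psi(u)\psi(u')$ against the function inside the modulus in (3.3). For the last claim take $\psi=K_\ell$. $\square$

**Lemma 4:** *Let A1–A3 and A5 hold, let $\zeta=o(s)$, and fix $c$. There are bounded functions $y_i$ of $X_i$, and a sequence $\eta$ with $n\tau\eta\to0$, such that*

$$s^{-1/2}c'(r-m)-n^{-1/2}\sum_iy_iV_i\to0$$

*in mean square. The $y_i^2$ have the form $\phi_i(X_i)$ of Lemma 1, and, uniformly in distinct indices,*

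$$Ey_i^2=\kappa\sum_\ell c_\ell^2\mu_i(x_\ell)+o(1),\qquad |Ey_iy_j|\le C\eta. \tag{A.2}$$

*Under A5(a), $E|y_iy_j|\le C\eta$. Under A5(b),*

$$Ey_i^2y_j^2\le C,\qquad |Ey_i^2y_jy_{j'}|\le C\eta,\qquad |Ey_iy_jy_{i'}y_{j'}|\le C\eta^2. \tag{A.3}$$

**Proof:** Under A5(a) put $H=h^{1/2}$ and $\omega=1$. In both cases let $\eta=h^d\omega^2$, so that $n\tau\eta=\omega^2\tau/s\to0$.

Let $\bar K_\ell$ be the Lebesgue average of $K_\ell$ over the ball of radius $H$ about $x_\ell$. Then $|\bar K_\ell|\le CH^{-d}$. Define

$$\psi(u)=\sum_\ell c_\ell\{K_\ell(u)-\bar K_\ell\}1(\|u-x_\ell\|\le H),\qquad \psi_0=\sum_\ell c_\ell K_\ell-\psi,$$

and $y_i=h^{d/2}\sigma_i(X_i)\psi(X_i)$. We have $|\psi|\le Ch^{-d}$, $\int(|\psi|+|\psi_0|)\le C$, and

$$h^d\int\psi_0^2\le C\Big\{\int_{\|u\|>H/h}K^2+(h/H)^d\Big\}\to0. \tag{A.4}$$

It follows that $h^d\int_{\mathcal U_\ell}\psi^2\to\kappa c_\ell^2$. With A2, this gives the first part of (A.2) and the claim about the form of $y_i^2$.

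Boundedness of $f_i$, $f_{ij}$ and $\sigma_i$ gives

$$E|y_i|\le Ch^{d/2},\qquad E|y_iy_j|\le Ch^d,\qquad Ey_i^2y_j^2\le C.$$

This settles the moment bounds under A5(a).

Now assume A5(b). The function $\psi$ integrates to zero over each $\mathcal U_\ell$. So when a function is integrated against $\psi(u_a)$, applying $\nabla_a$ to it leaves the integral unchanged. Do this for each index that occurs exactly once in a moment, and use (4.2). We obtain

$$|Ey_i|\le Ch^{d/2}\omega,\qquad |Ey_iy_j|\le Ch^d\omega^2,\qquad |Ey_iy_jy_{i'}y_{j'}|\le Ch^{2d}\omega^4,$$

$$|Ey_i^2y_jy_{j'}|\le Ch^{2d}\omega^2\int\psi^2\le Ch^d\omega^2 .$$

Finally, $c'W_i=\sigma_i(X_i)(\psi+\psi_0)(X_i)$. By (A.1) and (A.4), the contribution of $\psi_0$ to $s^{-1/2}c'(r-m)$ has mean square $o(1)+O(\zeta/s)$. The contribution of $\psi$ is $n^{-1/2}\sum_i(y_i-Ey_i)V_i$, and

$$E\Big(n^{-1/2}\sum_iV_i\,Ey_i\Big)^2\le C\eta\, n^{-1}\sum_{i,j}\delta_{ij}=Cn\tau\eta\to0.\qquad\square$$

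Introduce the random positive semidefinite matrix $\Delta$ with elements

$$\Delta_{ij}=\sum_k|D_{ik}||D_{jk}|,$$

and put $\hat\tau=n^{-2}\sum_{i,j}\Delta_{ij}$. Then $E\Delta_{ij}\le\delta_{ij}$ and $E\hat\tau\le\tau$. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Lemma 5:** *Let A4 hold. Then:*

(a) *the $\Delta_{ii}$ are uniformly integrable;*

(b) *$E\|\Delta\|/n\to0$;*

(c) *for bounded nonrandom $b_i$, $n^{-1}\sum_ib_i(V_i^2-\Delta_{ii})\to_p0$.*

**Proof:** We use the square function inequalities of Burkholder and Davis (see Burkholder, 1973). For $1\le a<\infty$, the $L^a$ norms of the maximum and of the square function of a martingale starting at zero are equivalent.

(a) Write $V_i=V_i'+V_i''$, where $V_i'$ is $V_i1(|V_i|\le B)$ minus its mean. Let $\Delta_{ii}'$ and $\Delta_{ii}''$ be the corresponding sums of squared projections. Then $\Delta_{ii}\le2\Delta_{ii}'+2\Delta_{ii}''$. Here $E(\Delta_{ii}')^2\le CB^4$, while $E\Delta_{ii}''=E(V_i'')^2$ is uniformly small for large $B$.

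(b) Write $\Delta=MM'$, where $M$ has elements $|D_{ik}|$. Let $M_1$ consist of the rows with $\Delta_{ii}\le B$, and $M_2$ of the others. The elements of $M_1M_1'$ lie in $[0,B]$. Hence

$$\|\Delta\|=\|M'M\|\le\|M_1M_1'\|+\|M_2M_2'\|\le n(B\hat\tau)^{1/2}+\sum_i\Delta_{ii}1(\Delta_{ii}>B).$$

Take expectations, let $n\to\infty$, and use (a).

(c) We have $V_i^2-\Delta_{ii}=2\sum_kE(V_i\mid\mathcal F_{k-1})D_{ik}$. So the average in (c) is the limit of a martingale in $k$. Put $V_i^+=\sup_k|E(V_i\mid\mathcal F_k)|$, so that $E(V_i^+)^2\le4$ by Doob's inequality. The sum of squared increments of the martingale is at most

$$Cn^{-2}\sum_{i,j}V_i^+V_j^+\Delta_{ij}\le C\,\frac{\|\Delta\|}n\cdot\frac1n\sum_i(V_i^+)^2 .$$

By the Davis and Schwarz inequalities, the absolute mean of the average is at most $C(E\|\Delta\|/n)^{1/2}\to0$. $\square$

**Lemma 6:** *Let the conditions of Theorem 1 hold, and use the notation (4.4). For any sequence of $\mathcal F_\infty$-measurable random sets $\mathcal K$ of positive integers,*

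$$\sum_{k\in\mathcal K}(Z_k^2-v_k)\to_p0,\qquad \sum_{k\in\mathcal K}Z_kZ_k^*\to_p0. \tag{A.5}$$

*Moreover $E\sum_kZ_k^2\le C$, $\max_kv_k\to_p0$ and $\max_k|Z_k|\to_p0$.*

**Proof:** Put $T_{ij}=\sum_{k\in\mathcal K}D_{ik}D_{jk}$. These variables are independent of $(X,X^*)$, and $|T_{ij}|\le\Delta_{ij}$. The first sum in (A.5) equals

$$\frac1n\sum_iT_{ii}(y_i^2-Ey_i^2)+Q,\qquad Q=\frac1n\sum_{i\ne j}T_{ij}y_iy_j .$$

The first term is $o_p(1)$ by Lemmas 1 and 5(a). Under A5(a), $E|Q|\le Cn\tau\eta\to0$.

Under A5(b), classify the terms of $Q^2$ by whether the two pairs of indices have no, one or two members in common. By (A.3), $E(Q^2\mid\mathcal F_\infty)\le C\Gamma$, where

$$\Gamma=n^{-2}\{\eta^2(\mathbf 1'\Delta\mathbf 1)^2+\eta\,\mathbf 1'\Delta^2\mathbf 1+\|\Delta\|^2\}.$$

Since $\Delta$ is positive semidefinite, $\mathbf 1'\Delta^2\mathbf 1\le\|\Delta\|\mathbf 1'\Delta\mathbf 1$. Therefore

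$$\Gamma\le(n\eta\hat\tau)^2+(n\eta\hat\tau)\frac{\|\Delta\|}n+\frac{\|\Delta\|^2}{n^2}\to_p0$$

by Lemmas 4 and 5(b). Thus $Q\to_p0$.

The second sum in (A.5) is $n^{-1}\sum_{i,j}T_{ij}y_iy_j^*$. Its conditional second moment is

$$n^{-2}\sum_{i,j,i',j'}T_{ij}T_{i'j'}E(y_iy_{i'})E(y_jy_{j'}).$$

By (A.2), $|Ey_iy_{i'}|\le C\{1(i=i')+\eta\}$. So under either form of A5 this moment is at most $C\Gamma$, and $\Gamma\to_p0$ as before. This proves (A.5).

Next,

$$E\sum_kZ_k^2=n^{-1}\sum_{i,j}\gamma_{ij}Ey_iy_j\le C(1+n\tau\eta).$$

Also $\sum_iD_{ik}^2$ is a diagonal element of the matrix $M'M$ in the proof of Lemma 5. Hence $\max_kv_k\le C\|\Delta\|/n\to_p0$.

Finally, fix an integer $J$. Partition the positive integers into $J$ sets, according to which of $J$ equal subintervals of $[0,v]$ contains $v_1+\dots+v_{k-1}$. (If $v=0$, use a single set.) These sets are $\mathcal F_\infty$-measurable, and on each the $v_k$ sum to at most $v/J+\max_kv_k$. Applying (A.5) to each set gives

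$$\max_kZ_k^2\le v/J+o_p(1).$$

Since $Ev\le C$ and $J$ is arbitrary, the proof is complete. $\square$

The next lemma is a version of the argument of McLeish (1974).

**Lemma 7:** *For each $n$ let $Z_k$, $k\ge1$, be martingale differences, with $E\sum_kZ_k^2\le C$ and $\max_k|Z_k|\to_p0$. Suppose $\sum_kZ_k^2-v\to_p0$ for random variables $v$ with values in a fixed interval $[0,B]$. Then*

$$E\exp\Big(\mathrm i\sum_kZ_k+v/2\Big)\to1.$$

**Proof:** Let $\tilde Z_k=Z_k1(\sum_{l<k}Z_l^2\le B+1)$. The partial products of $\Pi=\prod_k(1+\mathrm i\tilde Z_k)$ form a martingale, and their squared moduli are at most $e^{B+1}(1+\max_kZ_k^2)$. Hence $E\Pi=1$ and $E|\Pi|^2\le C$.

With probability tending to one, $\tilde Z_k=Z_k$ for all $k$. Since $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ as $y\to0$,

$$\Pi-\exp\Big(\mathrm i\sum_kZ_k+v/2\Big)\to_p0.$$

Both terms are uniformly integrable, so the difference of their means tends to zero. $\square$

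**Lemma 8:** *Under (2.4), with $F$ fixed, A4 holds for a suitable filtration and $n^{-1}\sum_iV_i^2\to_p1$.*

**Proof:** The $V_i$ are identically distributed, so their squares are uniformly integrable.

Write the orthogonal (Hoeffding) decomposition of $F(\varepsilon_z,\ z\in\mathbb Z^{d'})$ as $\sum_AF_A$, the sum being over finite nonempty sets of sites. Order the sites lexicographically, and put

$$\beta(z)^2=\sum_{A:\,\max A=z}EF_A^2 .$$

Then $\sum_z\beta(z)^2=1$.

Choose a finite box so large that each $V_i$, $i\le n$, differs from its conditional expectation given the innovations in the box by at most $1/n$ in mean square. Let the filtration reveal these innovations one at a time in lexicographic order, and then all the others in a single step.

The projection of $V_i$ at the step that reveals $\varepsilon_z$ is the sum of its Hoeffding components indexed by subsets of the box with maximum $z$. The ordering is translation invariant, so this projection has $L^2$ norm at most $\beta(z-z_i)$. Hence

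$$\delta_{ij}\le\sum_z\beta(z-z_i)\beta(z-z_j)+1/n .$$

Since $\beta$ is square summable, the sum tends to zero as $\|z_i-z_j\|\to\infty$. The sites are distinct, so $\tau\to0$.

For the last claim, approximate $F^2$ in $L^1$ by a bounded function of finitely many innovations. The average of $n$ distinct translates of such a function has variance $O(1/n)$. $\square$

# Appendix B: Technical Lemmas for Section 5

We use the notation of the proof of Theorem 3. By A1–A3 and B3, for distinct $i_1,\dots,i_q$ and positive integers $a_1,\dots,a_q$ with sum $a\le4$,

$$E\big|U_{i_1}^{a_1}\cdots U_{i_q}^{a_q}\big|\le Ch^{-d(a-q)}. \tag{B.1}$$

**Lemma 9:** *Under the conditions of Theorem 3,*

$$\sum_kE(Z_k^2\mid\mathcal G_{k-1})-c'\Omega c/\bar w\to_p0.$$

**Proof:** The sum equals $(n^2\bar w)^{-1}\sum_{i,j}U_iU_jP_{ij}$, and its mean is $c'\Omega c/\bar w$.

Consider first the diagonal. Each $P_{ii}$ is a convex combination of conditional expectations of the $D_{ik}^2/\alpha_{ik}^2$, so the $P_{ii}$ are uniformly integrable. Also

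$$h^dEU_i^2=\kappa\sum_\ell c_\ell^2\mu_i(x_\ell)+o(1)$$

uniformly in $i$. By Lemma 1, applied to $h^dU_i^2$, and by B2,

$$n^{-2}\sum_iU_i^2P_{ii}=n^{-2}\sum_iEU_i^2+o_p(s).$$

Off the diagonal, (B.1) and B2 allow us to replace $P_{ij}$ by $\gamma_{ij}$. The matrix $\delta=(\delta_{ij})$ is positive semidefinite with elements in $[0,1]$, so $\|\delta\|\le n\tau^{1/2}$. Classifying pairs of indices as in Lemma 6,

$$
\begin{aligned}
\operatorname{Var}\Big(n^{-2}\sum_{i\ne j}\gamma_{ij}U_iU_j\Big)
&\le Cn^{-4}\Big\{\sum|\gamma_{ij}\gamma_{i'j'}|\rho_{iji'j'}+h^{-d}\mathbf 1'\delta^2\mathbf 1+h^{-2d}\|\delta\|^2\Big\}\\
&\le o(\bar w^2)+C(s\tau^{3/2}+s^2\tau)=o(\bar w^2).\qquad\square
\end{aligned}
$$

**Lemma 10:** *Under the conditions of Theorem 3, for every $\epsilon>0$,*

$$\sum_kE\{Z_k^21(|Z_k|>\epsilon)\mid\mathcal G_{k-1}\}\to_p0.$$

**Proof:** Put

$$\bar Z_k=\bar w^{-1/2}n^{-1}\sum_i|U_i|\alpha_{ik},\qquad L_k'=\sum_i\alpha_{ik}^2.$$

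We have $\alpha_{ik}\le1$, and

$$\sum_kL_k^2=n^2\tau,\qquad \sum_kL_k'=n,\qquad L_k'\le L_k\le n\tau^{1/2}.$$

By (B.1), $E\sum_k\bar Z_k^2\le C$. By (B.1) and B1,

$$
\begin{aligned}
\bar w^2E\sum_k\bar Z_k^4
&\le Cn^{-4}\sum_k\big(L_k^4+h^{-d}L_k^2L_k'+h^{-2d}L_kL_k'+h^{-3d}L_k'\big)\\
&\le C\big(\tau n^{-2}\max_kL_k^2+s\tau^{3/2}+s^2\tau^{1/2}+s^3\big)=o(\bar w^2).
\end{aligned}
$$

Hence $\max_k\bar Z_k\to_p0$.

Given $X$, $|Z_k|$ is at most $\bar Z_k$ times a convex combination of the $|D_{ik}|/\alpha_{ik}$. By B1 and Jensen's inequality, the squares of all such combinations are uniformly integrable. There is thus a decreasing function $\phi$, with $\phi(B)\to0$ as $B\to\infty$, such that

$$E\Big\{\sum_kZ_k^21(|Z_k|>\epsilon)\,\Big|\,X\Big\}\le\phi\big(\epsilon/\max_k\bar Z_k\big)\sum_k\bar Z_k^2\to_p0.$$

The left side is the conditional mean, given $X$, of the nonnegative sum in the lemma. The result follows from Markov's inequality. $\square$
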